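# Least Favorable Priors under $L_p$ Loss: Discreteness Is Special to Even Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for finding least favorable priors usually search over distributions with finitely many mass points. For a normal mean in $[-A,A]$ under squared error, a classical theorem shows that nothing is lost by doing so. This paper determines for which of the losses $|x-d|^p$, $p\ge1$, this remains true. Least favorable priors are discrete for every $A$ if and only if $p$ is an even integer. For every other $p$, the mass of their absolutely continuous part tends to one as $A\to\infty$.

For absolute error, the solution is characterized for every $A>0$ and a large class of log-concave noise densities. The minimax estimator has constant risk and is determined by one integral equation. The least favorable prior is unique, and consists of two mass points at the boundary and a strictly positive continuous density between them.

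## 1 INTRODUCTION

Suppose that a parameter $x\in\Omega=[-A,A]$ is to be estimated from $Y=x+Z$, where the noise $Z$ has a known density. For $p\ge1$, the risk of an estimator $f$ and the Bayes risk of a prior $P$ on $\Omega$ are

$$r(x,f)=\mathbb E|f(x+Z)-x|^p,\qquad R(P)=\inf_f\int r(x,f)\,P(dx).$$

A prior is *least favorable* if it attains $R_A=\sup_PR(P)$. An estimator is *minimax* if it minimizes $\sup_{x\in\Omega}r(x,f)$.

Maximizing $R(P)$ is an infinite-dimensional problem. Dytso, Goldenbaum, Poor and Shamai (2022) made it finite-dimensional for Bregman losses and observations with $N$ possible values, by showing that $O(N)$ mass points suffice. They point out that a continuous observation can be quantized with $N$ as large as desired, and they close by proposing other losses, in particular absolute error.

This raises the question of where the finiteness comes from. Under squared error and Gaussian noise, the least favorable prior is discrete even without quantization. We show that this situation is exceptional. Unless $p$ is an even integer, the unquantized problem on a long interval has no discrete solution, and almost all of the mass of every solution is spread out continuously. For $p=1$, discreteness fails on every interval, and we describe what replaces it.

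The paper is organized as follows. The rest of this section fixes notation and reviews earlier work. Section 2 states the assumptions and the problem. Section 3 contains the two main theorems, and Section 4 their proofs. Section 5 treats short intervals and quantized observations.

### 1.1 Notational Remarks

The noise has density $\varphi$ and distribution function $\Phi$, and $\delta_x$ is the Dirac measure at $x$. The part of a measure $P$ that is singular with respect to Lebesgue measure, which includes all mass points, is $P^{\rm s}$. We write $r(x)$ when the estimator is understood, and $\langle x\rangle=(1+x^2)^{1/2}$.

The Fourier transform is $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$, and $H^s$ is the $L^2$ Sobolev space on $\mathbb R$. We fix an even Schwartz function $\chi$ with $0\le\hat\chi\le1$, with $\hat\chi=1$ on $[-1,1]$, and with $\hat\chi=0$ outside $[-2,2]$. We put $\chi_h=h^{-1}\chi(\cdot/h)$. The positive constants $c,C$ may change from line to line.

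### 1.2 Past Work

For Gaussian noise and $p=2$, finiteness of the support is due to Ghosh (1964). Casella and Strawderman (1981) found the two- and three-point solutions, and Bickel (1981) found the $\cos^2$ profile for large $A$. Recently, Barletta and Dytso (2026) obtained superlinear lower bounds on the number of mass points, and Montiel Olea and Zubova (2026) gave an approximation algorithm. Kempthorne (1987) treats general losses under the hypothesis that the risk is analytic. See Marchand and Strawderman (2004) for a survey.

For other exponents, the closest results concern short intervals. There a two-point prior is least favorable when $p>1$, but not when $p=1$ (Bischoff and Fieger, 1992; Eichenauer-Herrmann and Ickstadt, 1992). We know of no earlier determination of the solution for $p=1$, or of the type of the prior for non-even $p$ and large $A$. Least favorable densities are known to occur for the discontinuous zero-one loss (Zeytinoglu and Mintz, 1984). Absolute error in the binomial model was studied by Benko et al. (2016).

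Several ideas below have precedents. Lemma 3 is a continuous counterpart of the result of Karlin and Rubin (1956) that monotone rules are Bayes in finite-action problems with loss $|i-j|$. The convolution equation (16) was studied by Barnes et al. (2023), who showed that it has nonconstant positive solutions when $p>2$. The pointwise expansions in Section 4.4 are in the style of Calderón and Zygmund (1961), and Lemma 5 is an energy iteration of De Giorgi type.

## 2 PRELIMINARIES AND PROBLEM STATEMENT

### 2.1 Saddle Points

Clipping an estimator to $\Omega$ cannot increase its loss. The parameter and action spaces may therefore be taken compact, and convexity of the loss makes randomization unnecessary. The minimax theorem of Wald (1950) then takes the following form. It also applies if only a function of $Y$ is observed.

**Theorem 1** *(Saddle Point).* A least favorable prior and a minimax estimator exist, and the minimax risk is $R_A>0$. Every minimax estimator is Bayes for every least favorable prior $P$. It takes values in $\Omega$ almost everywhere, its risk is continuous, and

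$$r\le R_A\ \text{ on }\Omega,\qquad r=R_A\ \text{ on }\operatorname{supp}P.\tag{1}$$

### 2.2 The Derivative of the Loss

Let $q(z)=\operatorname{sgn}(z)|z|^{p-1}$. Away from $\xi=0$, the Fourier transform of this tempered distribution is

$$\hat q(\xi)=-i\gamma_p\operatorname{sgn}(\xi)|\xi|^{-p},\qquad \gamma_p=2\Gamma(p)\sin(\pi p/2).\tag{2}$$

The constant $\gamma_p$ vanishes exactly when $p$ is an even integer.

### 2.3 Problem Statement

We work under one of two assumptions.

**Assumption 1.** The density $\varphi$ is positive and continuously differentiable. The function $\psi=-\varphi'/\varphi$ is strictly increasing and grows at most polynomially.

**Assumption 2.** The noise is standard normal.

Assumption 1 covers normal and logistic noise and does not require symmetry. It implies that $\varphi$ and $\varphi'$ decay exponentially. Our objective is to decide when $\sup_PR(P)$ is attained by a discrete prior, and to describe the maximizers when it is not.

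## 3 MAIN RESULTS

**Theorem 2** *(Dichotomy).* Let Assumption 2 hold, fix $p\ge1$, and for each $A$ let $P_A$ be any least favorable prior.

- (a) If $p$ is an even integer, then $P_A$ has finite support for every $A$.
- (b) If $p$ is not an even integer, then
$$\lim_{A\to\infty}P_A^{\rm s}(\mathbb R)=0.$$
In particular, there is $A_0(p)$ such that no least favorable prior is discrete when $A\ge A_0(p)$.

Part (a) is the classical analyticity argument, and the new statement is (b). When $p>1$, the restriction to large $A$ cannot be dropped, because of the two-point solutions on short intervals. When $p=1$, it can.

Given $t\in C^1(\Omega)$ with $t'>0$, let $f_t$ be the estimator that equals $t^{-1}$ on $[t(-A),t(A)]$, equals $-A$ to the left of this interval, and equals $A$ to its right. For a finite measure $\mu$ on $\Omega$, define $T\mu(x)=\int k(x,\theta)\,\mu(d\theta)$, where

$$k(x,\theta)=\frac{t'(x)}2\,\bigl|\psi(t(x)-\theta)-\psi(t(x)-x)\bigr|\,\frac{\varphi(t(x)-\theta)}{\varphi(t(x)-x)}.$$

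We identify a function $h$ with the measure $h\,dx$.

**Theorem 3** *(Absolute Error).* Let Assumption 1 hold, let $p=1$, and let $A>0$ be arbitrary.

- (a) There is exactly one $t\in C^1(\Omega)$ with $t'>0$ such that
$$2\Phi(t(x)-x)-1=\int_{-A}^A\operatorname{sgn}(x-v)\,\varphi(t(v)-x)\,dv,\qquad x\in\Omega.\tag{3}$$
It satisfies $t'>1$.
- (b) Up to null sets, $f_t$ is the only minimax estimator. Its risk is constant on $\Omega$.
- (c) The least favorable prior is unique and equals
$$\alpha_-\delta_{-A}+\alpha_+\delta_A+\rho(x)\,dx,\qquad \rho=\sum_{n\ge1}T^n(\alpha_-\delta_{-A}+\alpha_+\delta_A).\tag{4}$$
Here $\alpha_\pm>0$, the series converges uniformly, and $\rho$ is continuous and strictly positive on $[-A,A]$.

The weights $\alpha_\pm$ are fixed by two linear conditions: the total mass is one, and $0$ is a posterior median at $Y=t(0)$. The optimization over priors is thus replaced by equation (3), followed by a linear problem.

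## 4 PROOFS OF THE MAIN THEOREMS

### 4.1 Preliminaries

We use three standard tools.

*The Krein–Rutman theorem* (Krein and Rutman, 1948). A compact operator on $C(\Omega)$ that preserves nonnegativity and has spectral radius $s>0$ has a nonnegative eigenfunction with eigenvalue $s$.

*Pseudodifferential calculus* (Taylor, 1981). An operator with symbol in $S^m_{1,0}$, uniformly in $x$, maps $H^s$ to $H^{s-m}$. The kernel of a Fourier multiplier in this class is smooth off the origin and decreases rapidly with all its derivatives. If the operator is elliptic, then a compactly supported distribution is smooth on every open set on which its image is smooth.

*Differentiation of measures* (Stein, 1970). Let $\mu$ be a finite measure whose absolutely continuous part has density $\rho$. Almost every $x$ is a Lebesgue point, meaning that $|\mu-\rho(x)d\theta|([x-h,x+h])=o(h)$. At such a point, $\chi_h*\mu(x)\to\rho(x)$ as $h\to0$. The set where $\sup_h\mu([x-h,x+h])/h>K$ has Lebesgue measure at most $C\mu(\mathbb R)/K$.

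We also need two estimates. For $s>0$, write $G\in\Lambda^s$ if $|G(x)-Q(x)|\le C|x|^s$ on the interval under consideration, for some polynomial $Q$ of degree less than $s$ with coefficients bounded by $C$.

**Lemma 1.** Let $a\ge0$ and $a<s<a+b$. Let $\mu$ be a signed measure on $[-2,2]$ with $|\mu|([-h,h])\le Ch^b$ for all $h>0$. Suppose that, for $|x|\le1$, the kernel $H(x,\theta)$ is smooth in $x\ne\theta$ and satisfies $|\partial_x^jH|\le C_j|x-\theta|^{a-j}$ for all $j\ge0$. Then
$$\int H(\cdot,\theta)\,\mu(d\theta)\in\Lambda^s.$$
The polynomial is obtained by integrating the Taylor polynomial of $H(\cdot,\theta)$ at $0$.

*Proof.* We have
$$\Bigl|H(x,\theta)-\sum_{j<s}\partial_x^jH(0,\theta)\frac{x^j}{j!}\Bigr|\le C|x|^s|\theta|^{a-s}.$$
For $|\theta|\ge2|x|$ this follows from Taylor's theorem. For $0<|\theta|<2|x|$, each term separately satisfies the bound. Finally, $\int|\theta|^{a-s}d|\mu|\le C$ because $s-a<b$, and this also bounds the coefficients. ∎

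**Lemma 2.** Let $L$ be the Fourier multiplier with symbol $|\xi|^{2p}(1-\hat\chi(\xi))$, and let $\eta(x)=\langle x\rangle^{-2p-2}$. For real $V\in H^p$,
$$\langle\eta L(\eta^{-1}V),V\rangle\ge c\|V\|_{H^p}^2-C\|V\|_{L^2}^2.$$

*Proof.* With $L$ in place of $\eta L\eta^{-1}$, this follows from Plancherel's theorem. Write $\eta(x)/\eta(x-z)=1+z\beta(x,z)$. Each derivative of $\beta$ is bounded by a polynomial in $|z|$, uniformly in $x$. If $l$ is the kernel of $L$, then $\eta L\eta^{-1}-L$ has kernel $z\,l(z)\beta(x,z)$, so it has order $2p-1$. Its quadratic form is bounded by $C\|V\|^2_{H^{p-1/2}}$, which is absorbed by interpolation between $H^p$ and $L^2$. ∎

### 4.2 Proof of Theorem 3: The Estimator

We begin with absolute error, which is the more elementary case. Let $P$ be least favorable. A gap in its support would produce a jump in the posterior median, and we exclude jumps by a maximum principle.

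*Step 1: Monotonicity.* The posterior medians at $Y=y$ form a compact interval $I_y$ with endpoints in $\operatorname{supp}P$. For $y<y'$, the ratio $\varphi(y'-\theta)/\varphi(y-\theta)$ is strictly increasing in $\theta$. Hence $d\le d'$ whenever $d\in I_y$ and $d'\in I_{y'}$, since otherwise
$$\tfrac12\le\mathbb P[X\ge d\mid Y=y]<\mathbb P[X\ge d\mid Y=y']\le\tfrac12.$$
So $I_y$ is a single point for all but countably many $y$. By Theorem 1, every minimax estimator agrees almost everywhere with the nondecreasing function $f(y)=\max I_y\in\operatorname{supp}P$. This function is not constant, since $f\equiv d$ would give $R_A=r(d)=0$.

Fill in the jumps of the graph of $f$ by vertical segments. Parametrize the resulting curve as $(y(\lambda),x(\lambda))$, with $y(\lambda)+x(\lambda)=\lambda\in\mathbb R$. Both coordinates are nondecreasing and 1-Lipschitz. Put
$$\omega=\dot y-\dot x,\qquad J=\{\lambda:-A<x(\lambda)<A\}=(\lambda_0,\lambda_1).$$
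The interval $J$ is nonempty, and $\omega=1$ almost everywhere outside it. On the open set where $x(\lambda)\notin\operatorname{supp}P$, the curve is vertical, so $\omega=-1$ there.

*Step 2: First-order conditions.* For bounded measurable $h$, define
$$\mathcal Mh(\lambda)=\int\operatorname{sgn}(\lambda-s)\,\varphi(y(s)-x(\lambda))\,h(s)\,ds.$$
The one-sided derivatives of $r(\theta)=\int|f(y)-\theta|\varphi(y-\theta)dy$ are
$$r'(\theta\pm)=\pm\mathbb P_\theta[f(Y)=\theta]+\int\operatorname{sgn}(\theta-f(y))\varphi(y-\theta)\,dy-\int|f(y)-\theta|\varphi'(y-\theta)\,dy.$$
Substituting $y=y(s)$ and integrating the last term by parts gives
$$r'(\theta\pm)=\pm\int_{\{x(s)=\theta\}}\varphi(y(s)-\theta)\,ds+\int\operatorname{sgn}(\theta-x(s))\,\varphi(y(s)-\theta)\,\omega(s)\,ds.\tag{5}$$

If $\theta\in\operatorname{supp}P$ and $|\theta|<A$, then (1) gives $r'(\theta+)\le0\le r'(\theta-)$. Both integrals in (5) then vanish, and the interval $\{x(s)=\theta\}$ has at most one point. Thus
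$$\mathcal M\omega(\lambda)=0\quad\text{if }\lambda\in J\text{ and }x(\lambda)\in\operatorname{supp}P.\tag{6}$$
If $\lambda_0$ is finite, then $f$ takes the value $-A$, so $-A\in\operatorname{supp}P$. The same applies to $\lambda_1$ and $A$. At finite endpoints, (1) and (5) therefore give
$$\mathcal M\omega(\lambda_0)=r'(-A+)\le0,\qquad\mathcal M\omega(\lambda_1)=r'(A-)\ge0.\tag{7}$$

*Step 3: A maximum principle.* Abbreviate $x=x(\lambda)$ and $y=y(\lambda)$, and put
$$E(\lambda)=\exp\Bigl(-\int_0^\lambda\psi(y(s)-x(s))\,\dot x(s)\,ds\Bigr),$$
$$\mathcal Kh(\lambda)=\int\bigl|\psi(y(s)-x)-\psi(y-x)\bigr|\,\varphi(y(s)-x)\,h(s)\,ds.$$
The function $E\mathcal Mh$ is locally Lipschitz. Since $\psi$ and $y(\cdot)$ are nondecreasing, differentiation gives
$$(E\mathcal Mh)'=E\,\bigl[2\varphi(y-x)h-\dot x\,\mathcal Kh\bigr]\quad\text{a.e.}\tag{8}$$

Let $\omega_\pm$ be the positive and negative parts of $\omega$, and let $N_\pm=E\mathcal M\omega_\pm$. We claim that $N_+$ is nonincreasing on $J$.

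- On $\{\omega\le0\}$, equation (8) gives $N_+'\le0$ almost everywhere.
- On $J\cap\{\omega>0\}$ we have $x(\lambda)\in\operatorname{supp}P$, so $N_+=N_-$ by (6). The derivatives agree almost everywhere on this set, and $N_-'\le0$ there by (8).

This proves the claim.

Suppose that $\omega_-$ is not zero almost everywhere. It vanishes outside $J$. If $\lambda_0$ is finite, then (7) gives
$$\mathcal M\omega_+(\lambda_0)\le\mathcal M\omega_-(\lambda_0)<0.$$
If $\lambda_0=-\infty$, we use instead
$$\lim_{\lambda\to-\infty}\mathcal M\omega_+(\lambda)=-\int\varphi(y(s)-x(-\infty))\,\omega_+(s)\,ds<0.\tag{9}$$
Here $\omega_+$ is nonzero because $y(\lambda)-x(\lambda)\to\infty$ as $\lambda\to\infty$. In both cases $N_+$ is negative near the left end of $J$. By the same reasoning it is positive near the right end. This contradicts the claim, so $\omega\ge0$ almost everywhere.

*Step 4: Consequences.* The open set where $x(\lambda)\notin\operatorname{supp}P$ is now empty, so $\mathcal M\omega=0$ throughout $J$. By (9) and its analogue at $+\infty$, the interval $J$ is bounded. Hence $x(\cdot)$ takes every value in $\Omega$. It follows that $\operatorname{supp}P=\Omega$ and, by (1), that $r\equiv R_A$ on $\Omega$.

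Since $\omega=1-2\dot x$, equation (8) gives
$$\dot x=\frac{2\varphi(y-x)}{4\varphi(y-x)+\mathcal K\omega}\quad\text{a.e. on }J.$$
The function $\mathcal K\omega$ is continuous and positive on $\bar J$. So $x(\cdot)$ is $C^1$ on $\bar J$, with $0<\dot x<1/2$. Therefore $f=f_t$, where $t=y\circ x^{-1}\in C^1(\Omega)$ and $t'>1$.

For any $t\in C^1(\Omega)$ with $t'>0$,
$$r(x,f_t)=\int_{-A}^x\Phi(t(v)-x)\,dv+\int_x^A\bigl(1-\Phi(t(v)-x)\bigr)\,dv.\tag{10}$$
Differentiating shows that this risk is constant if and only if (3) holds. We have proved (b), and all of (a) except uniqueness.

### 4.3 Proof of Theorem 3: The Prior

**Lemma 3.** Let $t\in C^1(\Omega)$ with $t'>0$. There is exactly one prior for which $f_t$ is Bayes under absolute error. It has the form and the properties stated in Theorem 3(c).

*Proof.* For a finite measure $\mu$ on $\Omega$ without interior mass points, put
$$B_\mu(x)=\int\operatorname{sgn}(x-\theta)\,\varphi(t(x)-\theta)\,\mu(d\theta),\qquad|x|<A.$$
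We first show that $f_t$ is Bayes for $P$ if and only if $P$ has no interior mass points and $B_P\equiv0$.

If $f_t$ is Bayes, then $x$ is a posterior median at $t(x)$ for a dense set of $x$. Approaching an interior point $x_0$ from both sides gives
$$\mathbb P[X\le x_0\mid Y=t(x_0)]\le\tfrac12\le\mathbb P[X<x_0\mid Y=t(x_0)].$$
Hence $P(\{x_0\})=0$ and $B_P(x_0)=0$.

Conversely, $B_P\equiv0$ makes $x$ a median at $t(x)$. Letting $x\to\pm A$ shows that $\pm A$ has posterior probability $1/2$ at $t(\pm A)$. By the monotone likelihood ratio, $\pm A$ remains a median beyond that observation.

Now let $E_1(x)=\exp\int_0^xt'(v)\psi(t(v)-v)\,dv$. The computation behind (8) gives, as measures on $(-A,A)$,
$$d(E_1B_\mu)=2E_1(x)\,\varphi(t(x)-x)\,\bigl[\mu(dx)-T\mu(x)\,dx\bigr].\tag{11}$$

The kernel $k$ is continuous and nonnegative, so $T$ is compact on $C(\Omega)$ and preserves nonnegativity. Suppose its spectral radius $s$ were at least one. The Krein–Rutman theorem would give a nonzero $h\ge0$ with $Th=sh$, and $E_1B_h$ would be nonincreasing by (11). This is impossible, since $B_h(-A+)<0<B_h(A-)$. Thus $s<1$, and the series in
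$$\mu_\pm=\delta_{\pm A}+\sum_{n\ge1}T^n\delta_{\pm A}$$
converge uniformly.

By (11), the functions $E_1B_{\mu_\pm}$ are constant. The two constants have opposite signs, because $B_{\mu_-}(A-)>0>B_{\mu_+}(-A+)$. So exactly one probability measure $\alpha_-\mu_-+\alpha_+\mu_+$ has $B\equiv0$, and its coefficients are positive. Its density is at least $\alpha_-k(x,-A)+\alpha_+k(x,A)>0$.

Finally, let $P$ be any prior with $B_P\equiv0$. By (11), its interior part has the continuous density $TP$. Inverting $I-T$ shows that $P$ is a combination of $\mu_-$ and $\mu_+$. This proves uniqueness. ∎

Theorem 1 and Lemma 3 give part (c). If $t$ is any solution of (3) with $t'>0$, then $f_t$ has constant risk and is Bayes by Lemma 3. It is therefore minimax. Uniqueness of the minimax estimator completes the proof of (a). ∎

### 4.4 Proof of Theorem 2: Expansion of the Risk

From now on the noise is standard normal. If $p$ is even, then
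$$r(x)=\int(f(y)-x)^p\varphi(y-x)\,dy$$
is entire and tends to infinity along the real axis. The equation $r=R_A$ therefore has finitely many solutions in $\Omega$, and (1) proves part (a).

For the rest of Section 4, $p$ is not an even integer. The proof of (b) has three parts:

1. Up to a more regular term, $R_A-r$ is an integral of order $2p$ of the prior (this subsection).
2. Together with (1), this forces a prior that is nearly uniform at one small scale to remain so at all smaller scales (Section 4.5).
3. For large $A$, this applies around most of the mass of the prior (Section 4.6).

Let $R_\infty=\mathbb E|Z|^p$. The estimator $f(y)=y$ shows that $R_A\le R_\infty$.

In this subsection $p>1$. The model is translation invariant, so we may place the origin at any point of interest. Let $\sigma$ be a positive multiple of a least favorable prior on an interval containing $[-2,2]$, and put
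$$F(v,y)=\int q(v-\theta)\,e^{y(\theta-v)-\theta^2/2}\,\sigma(d\theta).$$
This has the sign of the derivative of the posterior loss at the action $v$. Moreover,
$$\partial_yF(v,y)=-\int|v-\theta|^p\,e^{y(\theta-v)-\theta^2/2}\,\sigma(d\theta)<0.$$
Hence the Bayes estimator satisfies $f(y)>v$ if and only if $y>t(v)$. Here $t:\mathbb R\to[-\infty,\infty]$ is nondecreasing, and $F(v,t(v))=0$ whenever $t(v)$ is finite. Writing $|d-x|^p=p\int_x^dq(v-x)\,dv$, we obtain
$$r(x)=p\int q(v-x)\bigl[\Phi(x-t(v))-\mathbf 1\{v<x\}\bigr]\,dv.\tag{12}$$
The integrand is nonnegative.

Define a finite measure $\nu$ and a bounded function $U_*\in H^p$ by
$$\nu(d\theta)=\mathbf 1_{[-2,2]}(\theta)\,e^{-\theta^2/2}\sigma(d\theta),\qquad\hat U_*=(1-\hat\chi)^2|\xi|^{-2p}\hat\nu.$$

**Lemma 4.** Suppose that, for some $M>2$,
$$\int e^{-|\theta|}d\sigma\le M,\qquad\sigma((2,M))\ge\frac1M,\qquad\sup_{|v|\le1}|t(v)|\le M,\qquad\sup_{h>0}\frac{\nu([-h,h])}h\le M.$$
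Then there are a number $\kappa\in[1/C,C]$ and a polynomial $Q$ of degree less than $2p+1/4$ such that the functions
$$u=\kappa^{-1}(R_A-r)\,\mathbf 1_{[-1/2,1/2]},\qquad U=U_*+Q$$
satisfy $|u(x)-U(x)|\le C|x|^{2p+1/4}$ on $\mathbb R$. The constant $C$ depends only on $p$ and $M$.

*Proof.* All constants below, including bounds on derivatives of smooth functions, depend only on $p$ and $M$.

*Step 1: The thresholds.* Let $g=q*\nu$. By Lemma 1 with $a=p-1$ and $b=1$, the function $g$ is a polynomial plus a remainder $g_0$, with $|g_0(v)|\le C|v|^{p-1/4}$ on $[-1,1]$.

Consider $F(v,y)-g(v)$ for $|v|\le1$ and $|y|\le M+1$. The contribution of $|\theta|>2$ is smooth. The rest is the $\nu$-integral of $q(v-\theta)(e^{y(\theta-v)}-1)$. This kernel and its $y$-derivatives satisfy Lemma 1 with $a=p$. Therefore
$$F(v,y)=g_0(v)+\Pi(v,y)+O(|v|^{p+1/2}),$$
where $\Pi$ is smooth and $\Pi(0,y)=F(0,y)$.

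The hypothesis on $\sigma((2,M))$ gives $\partial_y\Pi\le-c$ for small $|v|$. Let $t_0=t(0)$ and $c_1=-1/\partial_y\Pi(0,t_0)\in[1/C,C]$. The implicit function theorem gives a smooth function $\tau$ near $0$ with $\tau(0)=t_0$ and $\Pi(v,\tau(v))=0$.

Put $w=t-\tau$. The equation $F(v,t(v))=0$ first gives $|w(v)|\le C|v|^{p-1/4}$. Consequently,
$$\Pi(v,t(v))=w(v)\bigl(-1/c_1+O(|v|^{3/4})\bigr),$$
and the same equation then gives
$$w(v)=c_1g_0(v)+O(|v|^{p+1/2}).\tag{13}$$
Replace $\tau$ by a Taylor polynomial of sufficiently high degree. Since $t$ is bounded, (13) then holds on all of $[-1,1]$.

*Step 2: The risk.* Let $|x|\le1/2$. The part of (12) with $v>1$ is smooth in $x$. Indeed, the $j$-th derivative of its integrand is bounded by $C_jv^{p-1}\Phi(1-t(v))$, whose integral is at most $C_j'(1+r(1))\le C_j'(1+R_\infty)$. The part with $v<-1$ is treated in the same way. On $[-1,1]$, the indicator contributes the smooth function $(1+x)^p$.

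We will also use that $\int_{-1}^1q(v-x)G(x,v)\,dv$ is smooth whenever $G$ is smooth. This follows by substituting $v=x+z$.

In the remaining part of (12), write
$$\Phi(x-t(v))=\Phi(x-\tau(v))-w(v)S(x,v),\qquad S(x,v)=\int_0^1\varphi\bigl(x-\tau(v)-sw(v)\bigr)\,ds.$$
The first term contributes a smooth function. Next, $S(x,v)=S(0,v)+xS_1(x,v)$, where all $x$-derivatives of $S_1$ are bounded. Also $S(0,v)=\varphi(t_0)+O(|v|^{3/4})$. By (13),
$$w(v)S(x,v)=c_1\varphi(t_0)\,g_0(v)+g_1(v)+x\,w(v)S_1(x,v),\qquad|g_1(v)|\le C|v|^{p+1/2}.$$
Apply Lemma 1 with $a=p-1$ to the last two terms.

- For $\mu=g_1\,dv$ we have $b=p+3/2$, so the contribution is in $\Lambda^{2p+1/4}$.
- For $\mu=w\,dv$ we have $b=p+3/4$, so the contribution is in $x\Lambda^{2p-3/4}\subset\Lambda^{2p+1/4}$.

Since $g-g_0$ is a polynomial, we conclude that
$$r(x)+pc_1\varphi(t_0)\int_{-1}^1q(v-x)\,g(v)\,dv\ \in\ \Lambda^{2p+1/4}.\tag{14}$$

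*Step 3: The leading term.* Let $q_1=q-\chi*q$. The difference $q-q_1$ is smooth. By (2), $q_1$ is smooth off the origin and decreases rapidly with all its derivatives. The following three operations therefore change the integral in (14) only by a smooth function on $[-1/2,1/2]$: replacing $g$ by $q_1*\nu$, then replacing $q$ by $q_1$, and then extending the integration to $\mathbb R$.

The resulting function has Fourier transform $|\hat q_1|^2\hat\nu=\gamma_p^2\hat U_*$. This proves the estimate for $|x|\le1/2$, with
$$\kappa=pc_1\varphi(t_0)\gamma_p^2.$$
This number is positive because $p$ is not even. For $|x|>1/2$, the estimate follows from the bounds on $U_*$ and on the coefficients of $Q$. ∎

### 4.5 Proof of Theorem 2: Passing to Small Scales

By *rescaling by $h$* we mean replacing $u(x)$, $U(x)$ and $\nu(B)$ by $h^{-2p}u(hx)$, $h^{-2p}U(hx)$ and $h^{-1}\nu(hB)$.

**Lemma 5.** Given $p>1$ and $M\ge1$, there are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $m\in[1/M,M]$. Let $\nu$ be a finite measure, and let $u:\mathbb R\to[0,\varepsilon]$ be a Borel function. Let $U$ be the sum of a real function in $H^p$ and a real polynomial of degree at most $2p+1$. Assume that

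- (i) $\hat\nu=|\xi|^{2p}\hat U$ on $\{|\xi|>1/2\}$;
- (ii) $u=0$ $\nu$-almost everywhere, and $|u(x)-U(x)|\le\varepsilon^2|x|^{2p+1/4}$ for all $x$;
- (iii) $\nu([-h,h])\le Mh$ for all $h>0$, and $|\chi*\nu(x)-m|\le\varepsilon\langle x\rangle$ for all $x$.

Then $|\chi_{2^{-j}}*\nu(0)-m|\le C\varepsilon$ for all $j\ge0$.

*Proof.* Let $u_j,U_j,\nu_j$ be the rescalings by $2^{-j}$. Put
$$\varepsilon_j=2^{-j/8}\varepsilon,\qquad m_j=\chi*\nu_j,\qquad a=2p+1.$$
Then (i) holds for $\nu_j$ and $U_j$ on $\{|\xi|>2^{-j-1}\}$. We also have $\nu_j([-h,h])\le Mh$ and $|u_j-U_j|\le\varepsilon_j^2\langle x\rangle^a$. We prove by induction that
$$u_j(x)\le\varepsilon_j\max(1,|x|)^{2p+1/8}.\tag{$*_j$}$$
The case $j=0$ is given. Assume $(*_i)$ for $i\le j$, so that $|U_i|\le2\varepsilon_i\langle x\rangle^a$ for these $i$. The constants below do not depend on $j$ or $\varepsilon$.

*The averaged density stays close to $m$.* For $1\le i\le j$,
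$$m_i(x)-m_{i-1}(x/2)=(\chi-\chi_2)*\nu_i(x).$$
The Fourier transform of $\chi-\chi_2$ is supported in $\{1/2\le|\xi|\le2\}$. By (i), the right side is the convolution of $U_i$ with a fixed Schwartz function. It is therefore bounded by $C\varepsilon_i\langle x\rangle^a$. Telescoping and using (iii) gives
$$|m_j(x)-m|\le C\sum_{i=0}^j\varepsilon_i\langle2^{i-j}x\rangle^a\le C\varepsilon+C\varepsilon_j|x|^a.\tag{15}$$
For small $\varepsilon_0$, it follows that $m_j\ge m/2-C\varepsilon_j|x|^a$ and $|m_j|\le C\langle x\rangle^a$.

*An energy estimate.* Take $L$ and $\eta=\langle x\rangle^{-a-1}$ from Lemma 2, and let $V=\eta U_j$. Then $V\in H^p$ and $\|V\|_{L^2}\le C\varepsilon_j$. By (i), $LU_j=\nu_j-m_j$. Lemma 2 gives
$$c\|V\|_{H^p}^2\le C\varepsilon_j^2+\int\eta^2U_j\,d\nu_j-\int\eta^2U_jm_j\,dx.$$
The first integral is at most $C\varepsilon_j^2$, because $u_j=0$ $\nu_j$-almost everywhere. For the second, we use $0\le u_j\le\varepsilon_j\langle x\rangle^a$ and the bounds on $m_j$:
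$$\int\eta^2U_jm_j\,dx\ \ge\ \int\eta^2u_jm_j\,dx-C\varepsilon_j^2\ \ge\ \frac m2\int\eta^2u_j\,dx-C\varepsilon_j^2.$$
Thus
$$\|V\|_{H^p}^2+\int\eta^2u_j\,dx\le C\varepsilon_j^2.$$

*Improvement.* On $[-1,1]$ we now have $\|U_j\|_{L^1}\le C\varepsilon_j^2$ and, since $p\ge1$, also $\|U_j'\|_{L^2}\le C\varepsilon_j$. Averaging over intervals of length $l=\varepsilon_j^{2/3}$ gives
$$\sup_{[-1,1]}|U_j|\le l^{-1}\|U_j\|_{L^1}+l^{1/2}\|U_j'\|_{L^2}\le C\varepsilon_j^{4/3}.$$
A bound of the same form holds for $u_j$.

Recall that $u_{j+1}(x)=2^{2p}u_j(x/2)$. For $|x|\le2$, this is at most $C\varepsilon_j^{4/3}\le\varepsilon_{j+1}$, provided $\varepsilon_0$ is small. For $|x|\ge2$, the bound $(*_{j+1})$ is a restatement of $(*_j)$. This closes the induction, and the conclusion is (15) at $x=0$. ∎

### 4.6 Proof of Theorem 2: Long Intervals

First, $R_A\to R_\infty$ as $A\to\infty$. Indeed, under the uniform prior, $|Y|\le A-\sqrt A$ with probability tending to one. On this event, the posterior law of $X-Y$ is a standard normal law truncated to an interval containing $[-\sqrt A,\sqrt A]$. Its minimal expected loss tends uniformly to $\min_d\mathbb E|Z-d|^p=R_\infty$.

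For a measure $\sigma$, define
$$\ell_\sigma(d,y)=\int|d-\theta|^p\varphi(y-\theta)\,\sigma(d\theta),\qquad\Delta_\sigma(y)=\ell_\sigma(y,y)-\inf_d\ell_\sigma(d,y)\ge0.$$
For a least favorable prior $P$, put
$$W(z)=\int e^{-|\theta-z|}P(d\theta),\qquad D(z)=\int e^{-|y-z|}\Delta_P(y)\,dy.$$
These measure the mass near $z$ and the excess risk of the estimator $f(y)=y$ near $z$. They satisfy $\int W=2$ and $\int D=2(R_\infty-R_A)$.

**Lemma 6.** Let $P_n$ be least favorable on $[-A_n,A_n]$, where $A_n\to\infty$. If $D_n(z_n)/W_n(z_n)\to0$, then
$$P_n^{\rm s}([z_n-1,z_n+1])/W_n(z_n)\to0.$$

*Proof.* Let $\sigma_n=P_n(z_n+\cdot)/W_n(z_n)$, so that $\int e^{-|\theta|}d\sigma_n=1$. We must show that $\sigma_n^{\rm s}([-1,1])\to0$, and we may pass to subsequences freely.

*Step 1: The limit is smooth.* We may assume that $\sigma_n\to\sigma$ vaguely and that $\Delta_{\sigma_n}\to0$ almost everywhere. Then $\int e^{-|\theta|}d\sigma\le1$, and integrals of continuous functions of order $o(e^{-|\theta|})$ converge. So for almost every $y$, the action $d=y$ minimizes $\ell_\sigma(d,y)$. Differentiating in $d$, at points that are not mass points of $\sigma$, gives
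$$(q\varphi)*\sigma=0\quad\text{a.e.}\tag{16}$$

The Fourier transform of $q\varphi$ is $(2\pi)^{-1}\hat q*\hat\varphi$. By (2), it is a symbol of order $-p$, asymptotic to $\varphi(0)\hat q(\xi)$. It is elliptic because $\gamma_p\ne0$. For any $b>0$, equation (16) shows that $(q\varphi)*(\mathbf 1_{[-b,b]}\sigma)$ is smooth on $(-b,b)$. Elliptic regularity now shows that $\sigma$ has a smooth density $\rho$. In particular,
$$\sigma_n([-1,1])\to\int_{-1}^1\rho.\tag{17}$$

If $\sigma=0$, the lemma follows. Otherwise $\sigma$ charges every half-line, since the left side of (16) would be nonzero on a half-line carrying no mass. The translated parameter intervals therefore exhaust $\mathbb R$. For $p=1$, Theorem 3 then gives $\sigma_n^{\rm s}([-1,1])=0$ for large $n$. So assume $p>1$.

*Step 2: Convergence of the densities.* Let $\rho_n$ be the density of the absolutely continuous part of $\sigma_n$. Fix $K>1$. Let $G_n$ be the set of Lebesgue points $x\in[-1,1]$ of $\sigma_n$ such that
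$$\rho(x)\ge1/K\qquad\text{and}\qquad\sigma_n([x-h,x+h])\le Kh\quad\text{for }0<h\le2.$$
We claim that
$$\sup_{G_n}|\rho_n-\rho|\to0.\tag{18}$$
It suffices to consider points $x_n\in G_n$ that converge to some $x_*$ along a subsequence. Move the origin to $x_n$ for $\sigma_n$, and to $x_*$ for $\sigma$, keeping the same notation. We must show that $\rho_n(0)\to\rho(0)$.

The functions $F_n$ of Section 4.4 converge pointwise to the function $F$ built from $\sigma$. This limit is strictly decreasing in $y$, and $F(v,v)=0$ by (16) and continuity. Hence $t_n(v)\to v$ for every $v$. Since $t_n$ is monotone and $\sigma$ charges $(2,\infty)$, the hypotheses of Lemma 4 hold for all large $n$ with a single $M$. Enlarge $M$ so that $\rho(0)\in[1/M,M]$, and let $u_n,U_n,\nu_n$ be the objects of that lemma.

By (1), $u_n\ge0$, and $u_n=0$ $\nu_n$-almost everywhere. Fatou's lemma in (12) gives $\liminf r_n(x_n')\ge R_\infty$ along every convergent sequence $x_n'$. Since $R_{A_n}\le R_\infty$, it follows that $u_n\to0$ uniformly.

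The measures $\nu_n$ converge weakly to a measure $\nu$ whose density at $\theta$ differs from $\rho(0)$ by at most $C|\theta|$. Thus
$$|\chi_h*\nu(hx)-\rho(0)|\le Ch\langle x\rangle.$$
For fixed $h$, we also have $\chi_h*\nu_n\to\chi_h*\nu$ uniformly.

Given $\varepsilon\le\varepsilon_0$, choose $h\le1/4$ so small that $Ch^{1/4}\le\varepsilon^2$ and $Ch\le\varepsilon/2$. For all large $n$, the rescaling of $(u_n,U_n,\nu_n)$ by $h$ satisfies the hypotheses of Lemma 5 with $m=\rho(0)$. Condition (i) holds because $\hat\nu_n=|\xi|^{2p}\hat U_n$ for $|\xi|>2$ before rescaling.

The origin is a Lebesgue point of $\nu_n$, with density $\rho_n(0)$. Letting $j\to\infty$ in Lemma 5 therefore gives $|\rho_n(0)-\rho(0)|\le C\varepsilon$. This proves (18).

*Step 3: Counting mass.* Return to the original coordinates. Since $\sigma_n([-3,3])\le e^3$, the maximal inequality shows that $G_n$ covers $[-1,1]\cap\{\rho\ge1/K\}$ up to a set of measure $C/K$. By (18),
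$$\liminf_n\int_{-1}^1\rho_n\ \ge\ \int_{-1}^1\rho-\frac{2+C\max_{[-1,1]}\rho}{K}.$$
Let $K\to\infty$ and subtract from (17). ∎

We can now finish the proof of Theorem 2(b). Fix $\varepsilon>0$. By Lemma 6, there is $\zeta>0$ such that, for all large $A$, all least favorable priors $P$ and all $z$,
$$D(z)\le\zeta W(z)\quad\Longrightarrow\quad P^{\rm s}([z-1,z+1])\le\varepsilon W(z).$$
At every other $z$, we have $P([z-1,z+1])\le eW(z)\le eD(z)/\zeta$. Integrating over $z$ gives
$$P^{\rm s}(\mathbb R)\le\varepsilon+e\,\zeta^{-1}(R_\infty-R_A).$$
Letting $A\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## 5 EXAMPLES

### 5.1 Absolute Error on a Short Interval

Let the noise be standard normal, let $p=1$, and let $A\to0$. The right side of (3) is $O(A)$, so $t=O(A)$. Expanding (3) and its derivative then gives
$$t(x)=2x+O(A^3),\qquad t'(x)=2+O(A^2).$$
Hence $k(x,\theta)=|x-\theta|(1+O(A^2))$. The prior is symmetric by uniqueness. Equations (4) and (10) yield
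$$\rho(x)=A+O(A^3),\qquad\alpha_\pm=\tfrac12-A^2+O(A^4),\qquad R_A=A-\sqrt{2/\pi}\,A^2+O(A^4).$$
To leading order, the minimax estimator is $Y/2$ clipped to $[-A,A]$. The usual two-point prior has to be corrected by a nearly uniform component of mass about $2A^2$.

### 5.2 Quantized Gaussian

Suppose that only a quantized version of $Y$ is observed, as in Dytso et al. (2022). Their bound on the number of mass points grows with the number of quantization levels. The next result, proved in Appendix A, shows for which exponents some such growth is unavoidable. Let $Y_j$ be the index of the cell containing $Y$ in the partition of $\mathbb R$ by the points $i2^{-j}$, $|i|\le4^j$.

**Proposition 1.** Let Assumption 2 hold.

- (a) If $p$ is an even integer, then for every quantizer, every least favorable prior is supported on at most $1+4p+47A^2$ points.
- (b) Suppose that $p=1$ and $A>0$, or that $p$ is not an even integer and $A\ge A_0(p)$. Then the smallest support size of a least favorable prior for the observation $Y_j$ tends to infinity with $j$.

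## 6 CONCLUSION

For a bounded normal mean under the loss $|x-d|^p$, an exact reduction to finitely many mass points is available on every interval precisely when $p$ is an even integer. For all other exponents, least favorable priors on long intervals are absolutely continuous apart from a vanishing fraction of their mass. For absolute error, the estimator and the prior are determined on every interval by (3) and (4). The proof of Theorem 2(b) uses compactness, so it gives neither a rate of convergence nor a value of $A_0(p)$ for $p>1$.

## A PROOF OF PROPOSITION 1

### A.1 Even Exponents

We count zeros in the complex plane, as Dytso et al. (2020) did for capacity-achieving inputs. Let $r$ be the risk of a minimax estimator for the quantized observation, and let $R$ be the minimax risk. The zero estimator shows that $R\le A^p$.

The minimax estimator is an $\Omega$-valued function of $Y$. Hence $r$ is entire, and
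$$r(3A)-R\ge(2A)^p-A^p\ge A^p.$$
Since $|\varphi(y-z)|=\varphi(y-\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/2}$, we also have
$$|r(z)-R|\le2(12A)^pe^{32A^2}\qquad\text{for }|z-3A|\le8A.$$
By Jensen's formula, the number of zeros of $r-R$ in the disc $|z-3A|\le4A$ is at most
$$\log_2\bigl(2\cdot12^pe^{32A^2}\bigr)\le1+4p+47A^2.$$
This disc contains $\Omega$, so (1) gives the claim.

### A.2 Other Exponents

Let $R^{(j)}(P)\ge R(P)$ be the Bayes risk for the observation $Y_j$. For fixed $P$, approximating the Bayes estimator by step functions shows that $R^{(j)}(P)\to R(P)$. The risk functions of all $\Omega$-valued estimators are uniformly bounded and uniformly Lipschitz on $\Omega$. The functionals $R^{(j)}$ are therefore equicontinuous for weak convergence.

Suppose that, along a subsequence, there are least favorable priors $P_j$ for $Y_j$ supported on at most $d$ points. A further subsequence converges weakly to a prior $P$ supported on at most $d$ points. Then
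$$R(P)=\lim_jR^{(j)}(P)=\lim_jR^{(j)}(P_j)\ge R_A.$$
So $P$ is a discrete least favorable prior for the unquantized observation. This contradicts Theorem 3 when $p=1$, and Theorem 2(b) otherwise. ∎
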